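# When can collapsing and degeneracy be removed from a multiple objective linear program by a polynomial-size reformulation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Outcome set methods for multiple objective linear programming must cope with two features of the decision set: several decisions may share one efficient outcome (collapsing), and extreme points may be degenerate. We ask whether these features can be removed by passing to another linear model with exactly the same outcome set and polynomial encoding length. The data are assumed rational and the decision set compact. For any number of objectives, we construct in polynomial time a model in which each extreme outcome comes from exactly one decision. For two objectives and a two-dimensional outcome set, we construct in polynomial time a model in which this holds for every efficient outcome. In the same setting, we prove that a second model of polynomial size exists that has one decision per extreme outcome and no degenerate extreme point. With three objectives, removing all collapsing of efficient decisions can require exponentially many constraints, and so can removing degeneracy.

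*Keywords:* Multiple objective linear programming; Outcome set; Weight set decomposition; Degeneracy; Extended formulation

## 1. Introduction

We consider the multiple objective linear program

$$\text{(MOLP)}\qquad \text{Vmax}\ \ Cx\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^n\mid Ax\le b\},$$

where $C$ has $p$ rows. Sign restrictions, if any, are among the rows of $A$. The data are rational, and the *decision set* $X$ is nonempty and compact. The *outcome set* is $Y=\{Cx\mid x\in X\}$, and a decision $x\in X$ with $Cx=y$ is a *preimage* of $y$.

An outcome $y$ is *efficient* if no other outcome $y'$ satisfies $y'\ge y$, and its preimages are then called efficient too. We write $Y_E$ for the set of efficient outcomes and $Y_{ex}$ for the set of extreme points of $Y$. An extreme point of $X$ is *nondegenerate* if exactly $n$ inequalities are tight at it.

Let $W^0=\{w\in\mathbb R^p\mid w>0\}$, and let $W(y)$ be the normal cone of $Y$ at $y$. Benson and Sun [3,4] generate $Y_E\cap Y_{ex}$ from the decomposition

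$$W^0=\bigcup_{y\in Y_E\cap Y_{ex}}\,[W^0\cap W(y)].\tag{1}$$

The earlier decompositions of Gal and Nedoma [10] and Zeleny [19] use simplex bases instead of outcomes. The two approaches differ for two reasons.

First, an efficient outcome may have many preimages. This is called *collapsing* [9]. The algorithm in [4] resolves ties among optimal decisions by solving up to $p$ extra linear programs.

Second, a preimage may be degenerate. Then $W(y)$ cannot in general be read from one tableau, and a special routine is needed to list the neighbors of the preimage [4, Remark 1]. Both difficulties occur at the outcome $(4,0)$ of the sample problem in [4].

It is natural to ask whether these difficulties belong to the outcome set or only to the way it was modeled. Call a problem $(X',C')$ of the same form a *formulation* of $Y$ if $C'X'=Y$. Does $Y$ always have a formulation without collapsing, or without degeneracy, whose encoding length is polynomial in that of the given problem?

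The familiar remedies do not answer this question. Perturbing the data [7] generally changes $Y$. Using one variable per extreme outcome preserves $Y$, but there can be exponentially many extreme outcomes even when $p=2$ [13].

The closest earlier work concerns extended formulations. Kaibel and Walter [12] introduced nondegenerate formulations under the name *simple extensions*. They determined when reflections and disjunctions produce them, and proved exponential lower bounds for high-dimensional polytopes such as spanning tree polytopes. Pashkovich and Weltge [14] showed that a smallest formulation may need extreme points whose images are not extreme. Valiant [17], Yannakakis [18] and Avis et al. [1] encode computations by linear constraints whose solution is unique when the input variables are binary. We know of no earlier general upper bound, for polygons or for arbitrary rational polytopes, on the cost of the properties studied here.

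In this article we prove four results, with size measured by encoding length.

- For every $p$, collapsing at extreme outcomes can be removed in polynomial time (Theorem 1).
- When $p=2$ and $Y$ is two-dimensional, collapsing at all efficient outcomes can be removed in polynomial time (Theorem 2).
- Under the same assumptions, a formulation of polynomial size exists with no degenerate extreme point and one preimage per extreme outcome (Theorem 3). Thus every polygon with a short rational extension has a short simple extension.
- When $p=3$, unique preimages of all efficient outcomes can require exponentially many inequalities, and so can nondegeneracy (Theorem 4).

Section 2 gives preliminaries. Sections 3–5 prove the positive results, and Section 6 presents the examples with three objectives. Section 7 contains concluding observations.

## 2. Preliminaries

Let $L$ be the encoding length of $(A,b,C)$. A number, vector or linear system is *short* if its encoding length is bounded by a polynomial in $L$. A map is *computable* if it can be evaluated in time polynomial in $L$, given $(A,b,C)$. A set is computable if its indicator is. None of these polynomials depends on the instance.

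We use the following facts from [15]. Extreme points of a polyhedron with a short system are short. Primal, dual and lexicographic optimal solutions can be found in polynomial time. In a space of polynomial dimension, a subspace spanned by short vectors, or defined by short equations, has a short basis. A fraction with denominator at most $\Delta$ can be recovered in polynomial time from an interval of length less than $1/(2\Delta^2)$ that contains it.

A polytope is *representable* if it is a coordinate projection of the solution set of a computable linear system that includes bounds on all its variables. The set $Y$ is representable, and so is an intersection of polynomially many representable polytopes. By Balas [2], the same holds for the convex hull of their union. If the polytopes are $\{C^jx\mid A^jx\le b^j\}$, this hull is

$$\Big\{\sum_jC^jx^j\ \Big|\ A^jx^j\le\lambda_jb^j,\ \lambda\ge0,\ \sum_j\lambda_j=1\Big\}.\tag{2}$$

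Because of the bounds, $\lambda_j=0$ forces $x^j=0$.

Our first lemma combines the circuit encoding of [1,17,18] with the usual linearization of products.

**Lemma 1.** *Let $R$ be a short box. Let $z\mapsto\Sigma(z)$ be a computable map from $\{0,1\}^N$, with $N$ polynomial in $L$, to linear systems in a vector $r$. One can compute a linear system in bounded variables $(z,r,a)$ with the following property. For binary $z$ and $r\in R$, there is exactly one feasible $a$ if $r$ satisfies $\Sigma(z)$, and there is none otherwise.*

**Proof.** See Appendix A. □

## 3. One decision for each extreme outcome

Lemma 1 needs binary inputs, whereas extreme outcomes have arbitrary rational coordinates. The next lemma shows that linear constraints can extract the digits of those coordinates. Each digit costs only two further copies of $X$.

**Lemma 2.** *There is a computable injective code $z:Y_{ex}\to\{0,1\}^N$ whose values can be recognized and decoded in polynomial time. Moreover, there is a representable polytope $P\subseteq Y\times[0,1]^N$ whose only point over each $y\in Y_{ex}$ is $(y,z(y))$.*

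**Proof.** Choose a short integer $M$ with $Y\subseteq(-M,M)^p$. Let $\Delta\ge2$ be a short integer that bounds the denominators of the numbers $(y_l+M)/(4M)$ for $y\in Y_{ex}$. Let $\kappa$ be the least integer with $2^\kappa>2\Delta^2$, and put

$$t_l(y)=\frac{y_l+M}{4M}+\frac1{2^{\kappa+1}\Delta}\in(0,1),\qquad l=1,\dots,p.$$

A fraction with denominator at most $\Delta$ differs from a multiple of $2^{-\kappa}$ by $0$ or by at least $1/(2^\kappa\Delta)$. Hence $t_l(y)$ is not a multiple of $2^{-\kappa}$ when $y\in Y_{ex}$.

For $j\le\kappa$, let $z_{lj}(y)$ be the $j$th binary digit of $t_l(y)$. These $N=p\kappa$ digits determine $y$ in polynomial time. To recognize a code, decode it and check that the result has this code and is extreme. A point $y\in Y$ is extreme exactly when $\max\{d_l\mid y\pm d\in Y\}=0$ for every $l$.

Let $\theta_{lj}(z)=2^{-j}+\sum_{h<j}2^{-h}z_{lh}$, and define

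$$P^0_{lj}=\{(y,z)\in Y\times[0,1]^N\mid z_{lj}=0,\ t_l(y)\le\theta_{lj}(z)\},$$

$$P^1_{lj}=\{(y,z)\in Y\times[0,1]^N\mid z_{lj}=1,\ t_l(y)\ge\theta_{lj}(z)\}.$$

The polytope $P=\bigcap_{l,j}\operatorname{conv}(P^0_{lj}\cup P^1_{lj})$ is representable. It contains $(y,z(y))$ for every $y\in Y_{ex}$.

Conversely, let $(y,z)\in P$ with $y\in Y_{ex}$, and assume that $z_{lh}=z_{lh}(y)$ for $h<j$. Write $(y,z)$ as a convex combination of points of $P^0_{lj}$ and $P^1_{lj}$. Every point with a positive coefficient has outcome $y$, because $y$ is extreme. It also has the same entries $z_{lh}$ for $h<j$, because these equal $0$ or $1$. Since $t_l(y)\ne\theta_{lj}(z)$, only the set with superscript $z_{lj}(y)$ contains such a point. Thus $z_{lj}=z_{lj}(y)$, and induction on $j$ finishes the proof. □

The reformulation consists of the following steps.

- *Step 1.* Compute a system representing $P$. Let $X^0$ be its solution set and $r$ its vector of variables, which includes $y$ and $z$.
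- *Step 2.* For the code $z$ of an extreme outcome, define $r^*(z)$ as the lexicographically smallest point of $X^0$ with that outcome. Let $\Sigma(z)$ be the system $r=r^*(z)$. For other binary $z$, let $\Sigma(z)$ impose nothing.
- *Step 3.* Add to $X^0$ the system of Lemma 1, for a box containing $X^0$. Call the result $X'$, and put $C'(r,a)=y$.

**Theorem 1.** *For any number $p$ of objectives, these steps compute in polynomial time a formulation of $Y$ in which every extreme outcome has exactly one preimage.*

**Proof.** The map $r^*$ is computable by linear programming, so Lemma 1 applies. Let $y\in Y_{ex}$. The point $r^*(z(y))$ extends to a preimage of $y$. In any preimage, Lemma 2 forces $z=z(y)$, and Lemma 1 then determines $r$ and $a$. Finally, $C'X'$ is a convex subset of $Y$ that contains $Y_{ex}$, so it equals $Y$. □

**Remark 1.** Let $\varphi$ be any computable vector-valued function on $Y_{ex}$. Add variables $f$ to $P$, and use Lemma 1 to set $f$ equal to the value of $\varphi$ at the outcome with code $z$. This gives a representable polytope whose only point over each $y\in Y_{ex}$ is $(y,\varphi(y))$.

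## 4. Two objectives: removing collapsing

In this section and the next, $p=2$ and $Y$ is a two-dimensional polygon. Number its vertices counterclockwise as $y^i$, $i\in V=\mathbb Z/q\mathbb Z$. Let $E$ be the set of edges $e_i=[y^i,y^{i+1}]$. In computations, both $i$ and $e_i$ are specified by the code $z(y^i)$, so neither $q$ nor the numerical value of $i$ is needed.

**Lemma 3.**

*(a) The two neighbors of a vertex are computable.*

*(b) There is a computable injective labeling $\ell:V\to\{0,1\}^{N'}$ with the following property. Let $Y_\sigma$ be the convex hull of the vertices whose labels begin with the string $\sigma$. From $\sigma$, one can compute a linear system whose solutions in $Y$ form $Y_\sigma$.*

*(c) There is a computable coloring $c$ of $V$, with polynomially many colors, such that $c(i)$, $c(i+1)$ and $c(i+2)$ are always distinct.*

**Proof.** See Appendix A. □

We can now extend Remark 1 from vertices to edges.

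**Lemma 4.** *Let $\varphi:V\to\mathbb Q^s$ be computable. There is a representable polytope $P_\varphi\subseteq Y\times\mathbb R^s$ whose points over each edge $e_i$ form exactly the segment from $(y^i,\varphi(i))$ to $(y^{i+1},\varphi(i+1))$.*

**Proof.** By Remark 1, there is a representable $R\subseteq Y\times[0,1]^{N'}\times\mathbb R^s$ whose only point over $y^i$ is $r^i=(y^i,\ell(i),\varphi(i))$. Write its points as $(y,l,f)$, and let $l_{<j}=(l_1,\dots,l_{j-1})$.

For $j\le N'$ and $\beta\in\{0,1\}$, Lemmas 1 and 3 give a representable set $R_j^\beta\subseteq R\cap\{l_j=\beta\}$ with the following property. A point of $R$ with $l_j=\beta$ and binary $l_{<j}$ belongs to $R_j^\beta$ exactly when $y\in Y_{l_{<j}\beta}$. Put

$$R'=\bigcap_j\operatorname{conv}(R_j^0\cup R_j^1).$$

Every $r^i$ belongs to $R'$.

Let $(y,l,f)\in R'$ with $y\in e_i$. Let $j^*$ be the first position at which $\ell(i)$ and $\ell(i+1)$ differ. Assume that $j\le j^*$ and that $l_{<j}$ agrees with both labels. Write $(y,l,f)$ as a convex combination of points of $R_j^0$ and $R_j^1$.

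Every point with a positive coefficient lies over the face $e_i$ and has the same binary entries $l_{<j}$. If it comes from $R_j^\beta$, it therefore lies over $e_i\cap Y_{l_{<j}\beta}$. This set is the convex hull of those endpoints of $e_i$ whose labels begin with $l_{<j}\beta$.

For $j<j^*$, the set is empty unless $\beta=\ell_j(i)$. Hence $l_j=\ell_j(i)$, and the induction continues. For $j=j^*$, the set is a single endpoint for each $\beta$. Hence the points in the combination are $r^i$ and $r^{i+1}$. Deleting the coordinates $l$ from $R'$ gives $P_\varphi$. □

**Theorem 2.** *Assume that $p=2$ and $Y$ is two-dimensional. One can compute in polynomial time a formulation of $Y$ in which every boundary point of $Y$, and hence every efficient outcome, has exactly one preimage.*

**Proof.** Apply Lemma 4 with $\varphi(i)$ equal to the unit vector indexed by $c(i)$. For each color $c$, let

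$$Y^c=\{y\mid (y,f)\in P_\varphi\text{ for some }f\text{ with }f_c=1\}.$$

The endpoints of an edge have different colors. Therefore $Y^c$ meets the boundary of $Y$ exactly in the vertices of color $c$, and these are extreme points of $Y^c$.

Apply Theorem 1 to each nonempty $Y^c$, and combine the resulting formulations by (2). This gives a formulation of $Y$. In a preimage of $\lambda y^i+(1-\lambda)y^{i+1}$, each set $Y^c$ with a positive coefficient must contribute a point of $e_i$. Hence $\lambda_{c(i)}=\lambda$, $\lambda_{c(i+1)}=1-\lambda$, and all other coefficients vanish. Each vector $x^c$ is then either zero or a fixed multiple of the unique preimage of $y^i$ or $y^{i+1}$. □

**Remark 2.** In this formulation, the preimage of each edge is a segment. Thus the efficient extreme decisions correspond one-to-one to the efficient extreme outcomes.

## 5. Two objectives: removing degeneracy

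The preceding formulations are highly degenerate. To remove degeneracy, we use the correspondence of Yannakakis [18] between formulations and nonnegative factorizations of the slack matrix. We first build a factorization with a controlled pattern of zeros.

For each edge $e$, choose a computable $h_e\in\mathbb Q^3$ such that $\langle h_e,(1,y)\rangle\ge0$ is the inequality of $Y$ that defines $e$. Put $S(e,i)=\langle h_e,(1,y^i)\rangle$. For $F\subseteq E$ and $U\subseteq V$, let $[F,U]$ be the matrix with entries $1_F(e)1_U(i)$.

**Lemma 5.** *Let $F$ and $U$ be computable, and assume that no edge of $F$ has an endpoint in $U$. There are a short $M>0$ and computable nonnegative vectors $\tilde u(e)$, $\tilde v(i)$ such that*

$$MS(e,i)-1_F(e)1_U(i)=\langle\tilde u(e),\tilde v(i)\rangle\qquad(e\in E,\ i\in V).$$

**Proof.** Apply Lemma 4 to $\varphi=1_U$. Let $\{r\mid A^0r\le b^0\}$ represent $P_\varphi$, with $(y,f)$ among its variables. Its extreme points are short. At each of them, $\langle h_e,(1,y)\rangle$ is either zero or at least a fixed short positive number. If it is zero and $e\in F$, then $f=0$.

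Hence, for a short $M$, every function $M\langle h_e,(1,y)\rangle-1_F(e)f$ is nonnegative on this polytope. By linear programming duality, it equals $\langle\tilde u(e),(1,b^0-A^0r)\rangle$ for a computable $\tilde u(e)\ge0$. Take $\tilde v(i)=(1,b^0-A^0r^i)$, where $r^i$ is a computable feasible point over $y^i$. □

Give $e_i$ the color $c(i)$, and discard unused colors. At least three colors remain. Let $E_c$ be the set of edges of color $c$.

For $F\subseteq E_c$ and $a\in\{0,1\}$, put $F^a=\{i+a\mid e_i\in F\}$. The set $\widehat F$ of endpoints of $F$ is the disjoint union of $F^0$ and $F^1$. For each fixed $a$, the sets $E_c^a$ partition $V$. Let $E'_{c,a}$ be the set of edges with no endpoint in $E_c^a$.

Call a Boolean circuit with inputs $z_1,\dots,z_N$ *admissible* if it consists of polynomially many NOT and AND gates and contains, for all $c$ and $a$,

- a gate that equals $1$ exactly on the codes of edges in $E_c$, and
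- gates that decide, on input $z(y^i)$, whether $e_i\in E'_{c,a}$ and whether $i\in\widehat E_c$.

For an AND gate with inputs $g',g''$, its four *atoms* are the indicators of the four possible values of $(g',g'')$. List all inputs, gates and atoms, and pair each listed function $g$ with its complement $\bar g$. This gives an indexed family $\mathcal G$ consisting of $G$ complementary pairs. Repeated functions are kept.

Let $F(c,g)$ be the set of edges in $E_c$ on whose codes $g$ equals $1$. Let $I$ be the set of all pairs $(c,g)$, let $J$ be the set of all triples $(c,g,a)$, and put $K=I\cup J$. Write

$$F_k=F(c,g)\ \text{ for }k=(c,g),\qquad U_j=F(c,g)^a\ \text{ for }j=(c,g,a).$$

By admissibility, each $E'_{c,a}$ is a disjoint union of sets $F_k$. Each $V\setminus\widehat E_c$ is a disjoint union of sets $U_j$, and therefore so is each $V\setminus\widehat F_k$.

Given numbers $\delta>0$ and $\gamma_{kj}\ge0$, define functions on $E$ and on $V$ by

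$$u_k=1_{F_k},\qquad v_k=\delta\,1_{V\setminus\widehat F_k}+\sum_{j\in J}\gamma_{kj}1_{U_j}\qquad(k\in I),\tag{3}$$

$$u_j=\delta\,\big(1_{F(c,\bar g)}+1_{E'_{c,a}}\big),\qquad v_j=1_{U_j}\qquad(j=(c,g,a)\in J).\tag{4}$$

Their values form vectors $u(e),v(i)\in\mathbb R^K_+$.

The next proof subtracts a matrix from a large multiple of $S$ by induction over the gates. This follows an idea of Hrubeš [11], who used it for Hamming distance matrices. Large multiples of slack matrices are also used to absorb other terms in [5].

**Lemma 6.** *After each $h_e$ is multiplied by a short positive number, there are an admissible circuit, short numbers $\delta>0$ and $\gamma_{kj}\ge0$, and short numbers $d_i>0$ such that*

$$\langle u(e),v(i)\rangle=\langle h_e,\,d_i(1,y^i)\rangle\qquad(e\in E,\ i\in V).\tag{5}$$

**Proof.** For a Boolean function $g$ of the code, put

$$D(g)=\sum_c\Big(\big[F(c,g),\widehat{F(c,\bar g)}\big]+\big[F(c,\bar g),\widehat{F(c,g)}\big]\Big).$$

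Its entry at $(e,i)$ is $1$ when $i$ is an endpoint of an edge that has the same color as $e$ and the other value of $g$. All other entries are $0$. Define, independently of any circuit,

$$T_0=\sum_c[E_c,V\setminus\widehat E_c]+\sum_{c,a}[E'_{c,a},E_c^a]+\sum_{l=1}^ND(z_l).$$

Lemma 5 applies to each of the polynomially many matrices $[F,U]$ in this sum. Adding the results gives a computable nonnegative factorization of $MS-T_0$ for a short $M$.

Let $d'_e$ and $d_i$ be computable positive integers that clear the denominators of the two factors. Replace $h_e$ by $Md'_eh_e$, and let $\widetilde S$ be the matrix on the right of (5). Then $\widetilde S-T_0$ has a computable factorization in nonnegative integers, since

$$d'_ed_i-1=(d'_e-1)d_i+(d_i-1).$$

Expanding these integers in binary gives

$$\widetilde S=T_0+\sum_t\alpha_t[F'_t,U'_t],\tag{6}$$

with polynomially many computable sets $F'_t,U'_t$ and short $\alpha_t>0$.

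Choose an admissible circuit that also decides, on input $z(y^i)$, whether $e_i\in F'_t$ and whether $i\in U'_t$, for all $t$. Let $\Gamma$ be its number of gates. Write $B\succeq B'$ when $B-B'$ is a combination of the matrices $[F_k,U_j]$ with short nonnegative coefficients. By (6), $\widetilde S\succeq T_0$. Each matrix $B$ in the sum defining $T_0$ satisfies $B\succeq0$.

We have $D(\bar g)=D(g)$. Now let $g$ be an AND gate with inputs $g',g''$, or an atom of that gate. Two edges that differ in $g$ must differ in $g'$ or $g''$. Hence $D(g')+D(g'')-D(g)$ has entries in $\{0,1,2\}$, and it vanishes outside the blocks $E_c\times\widehat E_c$. Within a block, an entry depends only on the atoms of the two edges involved. Therefore

$$D(g')+D(g'')\succeq D(g).$$

By induction, $2^\Gamma\sum_lD(z_l)\succeq D(g)$ for every $g\in\mathcal G$.

For $k=(c,g)$ and $j=(c,g,a)$, it follows that

$$2^\Gamma T_0\succeq D(g)+[E_c,V\setminus\widehat E_c]\succeq[F_k,V\setminus\widehat F_k],$$

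$$2^\Gamma T_0\succeq D(g)+[E'_{c,a},E_c^a]\succeq[F(c,\bar g),U_j]+[E'_{c,a},U_j].$$

Let $T$ be the sum of the right-hand sides over all $k\in I$ and $j\in J$, and let $\delta=2^{-\Gamma}/|K|$. Then $\widetilde S\succeq T_0\succeq\delta T$. In other words, $\widetilde S=\delta T+\sum_{k,j}\gamma_{kj}[F_k,U_j]$ with short $\gamma_{kj}\ge0$. This is (5). □

Fix this factorization, and put $n'=|J|$. The *zero set* of $s\in\mathbb R^K$ is $\{k\in K\mid s_k=0\}$.

**Lemma 7.** *The zero set of each $v(i)$ has exactly $n'$ elements. For every $k$ in this set, $u_k(e_{i-1})+u_k(e_i)>0$.*

**Proof.** Let $k\in I$. If $i\notin\widehat F_k$, then $v_k(i)>0$ by (3). If $i\in\widehat F_k$, then $u_k$ equals $1$ on an edge at $i$, and (5) forces $v_k(i)=0$. The second case occurs for $G$ indices per edge at $i$, giving $2G$ zeros in $I$. Exactly $2G$ of the sets $U_j$ contain $i$, giving $|J|-2G$ zeros in $J$.

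It remains to consider $j=(c,g,a)$ with $i\notin U_j$. If $i\in E_c^a$, an edge at $i$ belongs to $F(c,\bar g)$. If $i\notin E_c^a$, an edge at $i$ belongs to $E'_{c,a}$, because Lemma 3(c) prevents $i-1$ and $i+1$ from both lying in $E_c^a$. □

The formulation will be built in a subspace lying between

$$\mathcal L_0=\operatorname{span}\{v(i)\mid i\in V\}$$

and

$$\mathcal L_1=\{s\in\mathbb R^K\mid\text{some }\xi\in\mathbb R^3\text{ satisfies }\langle u(e),s\rangle=\langle h_e,\xi\rangle\text{ for all }e\}.$$

Both spaces have short bases, and (5) gives $\mathcal L_0\subseteq\mathcal L_1$. Since the $h_e$ span $\mathbb R^3$, the vector $\xi$ is a linear function of $s$ with short coefficients. Write it as $(\pi_0(s),\pi(s))\in\mathbb R\times\mathbb R^2$. If $s\in\mathcal L_1$ and $s\ge0$, then $\langle h_e,\xi\rangle\ge0$ for all $e$. In that case $\xi$ is a nonnegative multiple of a point of $\{1\}\times Y$.

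**Lemma 8.** *Let $s\in\mathcal L_0$ be nonzero and nonnegative, with zero set $Z$. Then*

*(a) $\pi_0(s)>0$;*

*(b) $\dim\{s'\in\mathcal L_0\mid s'_Z=0\}\le n'+1-|Z|$;*

*(c) the coordinate projection $\mathcal L_1\to\mathbb R^Z$ is onto.*

**Proof.** Write $s=\sum_i\nu_iv(i)$, and regard $\nu$ as a signed measure on $V$. Then $\nu(U_j)=s_j\ge0$. By (3), every vector of $\mathcal L_0$ is determined by its coordinates in $J$. For every $g$,

$$\nu(E_c^a)=s_{(c,g,a)}+s_{(c,\bar g,a)},\qquad\sum_c\nu(E_c^0)=\sum_c\nu(E_c^1)=\nu(V).\tag{7}$$

Thus $\nu(V)>0$, and we may scale so that $\nu(V)=1$.

Suppose that $k=(c,g)\in Z$. By (3), $\nu(V\setminus\widehat F_k)=0$. This set is the disjoint union of $V\setminus\widehat E_c$ and $\widehat{F(c,\bar g)}$, both of which have nonnegative measure. Hence $\nu(\widehat E_c)=1$ and $(c,\bar g)\notin Z$. Since $\sum_c\nu(\widehat E_c)=2$, we obtain the following fact.

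(∗) At most two colors occur in $Z\cap I$, and for each color at most one member of each complementary pair occurs.

(a) If $\pi_0(s)=0$, then $\xi=0$, so $\langle u(e),s\rangle=0$ for all $e$. Every color then occurs in $Z\cap I$. This contradicts (∗).

(b) Let $\rho\ge2$ be the number of pairs $(c,a)$ with $\nu(E_c^a)>0$. Let $\omega$ be the number of complementary pairs in $J$ on which both coordinates of $s$ are positive. By (7), $|J\setminus Z|=G\rho+\omega$. By (∗), $|Z\cap I|\le2G$. Therefore

$$n'+1-|Z|\ge1+G(\rho-2)+\omega\ge\rho-1+\omega.$$

A vector $s'\in\mathcal L_0$ that vanishes on $Z$ is determined by its $\rho$ corresponding sums in (7) and by one coordinate from each of the $\omega$ pairs. The sums satisfy the nontrivial linear equation in (7). The dimension is thus at most $\rho-1+\omega$.

(c) Let $\lambda\in\mathbb R^K$ be supported on $Z$ and orthogonal to $\mathcal L_1$. We must show that $\lambda=0$. By the definition of $\mathcal L_1$, there is a signed measure $\mu$ on $E$ with

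$$\lambda=\sum_e\mu_eu(e),\qquad\sum_e\mu_eh_e=0.\tag{8}$$

In particular, $\lambda_k=\mu(F_k)$ for $k\in I$. The numbers $\mu(F(c,g))$ and $\mu(F(c,\bar g))$ sum to $\mu(E_c)$, and by (∗) at most one of them is nonzero. If $\mu(E_c)=0$, both vanish. By (∗), $\mu(E_c)\ne0$ for at most two colors. For such a color,

$$\chi(g)=\mu(F(c,g))/\mu(E_c)\in\{0,1\}\qquad(g\in\mathcal G).$$

The numbers $\chi(g)$ satisfy every affine identity that the functions $g$ satisfy on $E_c$. In particular, they respect NOT gates and complements. The four atoms of an AND gate sum to $1$, so exactly one of them has $\chi=1$. The gate and its two inputs are sums of atoms, so $\chi$ also respects AND gates and their atoms.

It follows that $\chi(g)=g(\bar z)$ for all $g\in\mathcal G$, where $\bar z=(\chi(z_1),\dots,\chi(z_N))$. The gate that recognizes $E_c$ has $\chi=1$. Hence $\bar z$ is the code of an edge of color $c$.

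Consequently, $\mu$ agrees on all the sets $F_k$ with a measure $\mu'$ supported on at most two edges. Every coordinate of $u(e)$ is a linear combination of the functions $1_{F_k}(e)$. By (5), so is every coordinate of $h_e$, because the vectors $(1,y^i)$ span $\mathbb R^3$. Thus (8) holds with $\mu'$ in place of $\mu$. The vectors $h_e$ of two distinct edges are linearly independent, so $\mu'=0$ and $\lambda=0$. □

**Theorem 3.** *Assume that $p=2$ and $Y$ is two-dimensional. There exists a formulation $(X',C')$ of $Y$, of encoding length polynomial in $L$, in which every extreme point of $X'$ is nondegenerate and every extreme outcome has exactly one preimage.*

**Proof.** *Step 1: choice of a subspace.* Let $\mathcal Z$ be the family of zero sets of nonzero nonnegative vectors in $\mathcal L_0$. Lemmas 7 and 8, applied to any $v(i)$, give

$$\dim\mathcal L_0\le n'+1\le\dim\mathcal L_1.$$

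Put $r=n'+1-\dim\mathcal L_0$. For each $Z\in\mathcal Z$, Lemma 8(b) says that the projection of $\mathcal L_0$ has codimension at most $r$ in $\mathbb R^Z$. By Lemma 8(c), adjoining suitable $r$ vectors of $\mathcal L_1$ makes this projection onto. There are also $r$ vectors of $\mathcal L_1$ that are independent modulo $\mathcal L_0$.

Express the $r$ vectors in a short basis of $\mathcal L_1$. Each of these requirements is guaranteed by the nonvanishing of a minor, which is a nonzero polynomial of degree at most $|K|$ in their coordinates. The product of the minors has degree at most $|K|(2^{|K|}+1)$. It is therefore nonzero at some integer point with entries between $0$ and this bound.

We obtain a space $\mathcal L$ with a short basis such that $\mathcal L_0\subseteq\mathcal L\subseteq\mathcal L_1$ and

$$\dim\mathcal L=n'+1,\qquad\mathcal L\to\mathbb R^Z\text{ is onto for all }Z\in\mathcal Z.\tag{9}$$

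*Step 2: the decision set.* Let $H=\{s\in\mathcal L\mid\pi_0(s)=1\}$. Choose short linear functions $\psi_1,\dots,\psi_r$ on $\mathcal L$ with common kernel $\mathcal L_0$. For a number $\eta\in(0,1)$ fixed below, put

$$X'=\{s\in H\mid s\ge0,\ -\eta^t\le\psi_t(s)\le\eta^t,\ t=1,\dots,r\}.$$

A recession direction of $X'$ is a nonnegative vector of $\mathcal L_0$ with $\pi_0=0$. By Lemma 8(a), $X'$ is bounded. We have $\pi(X')\subseteq Y$, and $v(i)/d_i\in X'$ maps to $y^i$. Thus $\pi(X')=Y$.

If $s\in X'$ and $\pi(s)=y^i$, then $\langle u(e_{i-1}),s\rangle=\langle u(e_i),s\rangle=0$. By Lemma 7, $s$ vanishes on the $n'$ coordinates in the zero set of $v(i)$. By (9), such vectors form a line in $\mathcal L$. Hence $s=v(i)/d_i$.

*Step 3: nondegeneracy.* For $Z\subseteq K$, consider the linear program

$$\min\{\varepsilon\ge0\mid s\in H,\ s\ge0,\ s_Z=0,\ |\psi_t(s)|\le\varepsilon\text{ for all }t\}.$$

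The positive optimal values of these programs have a common short positive lower bound. Take $\eta$ below this bound. Then the zero set $Z$ of any point of $X'$ is contained in the zero set of a nonnegative point $s^0\in H\cap\mathcal L_0$.

By (9), $\mathcal L\to\mathbb R^Z$ is onto. Subtracting multiples of $s^0$ shows that it remains onto on the direction space of $H$. Thus the tight constraints $s_k\ge0$ always have linearly independent gradients on $H$.

Suppose that the gradients of all constraints tight at some point of $X'$ are dependent. For each $t$, at most one of the two bounds on $\psi_t$ is tight. A minimal dependent subset gives an identity

$$\sum_k\alpha_ks_k+\sum_{t=1}^r\beta_t\psi_t(s)=\beta_0\qquad(s\in H),$$

in which some $\beta_t$ with $t\ge1$ is nonzero. By Cramer's rule, the coefficients can be taken to be integers whose absolute values are bounded by a short number $B$ independent of $\eta$.

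At the point in question, the identity reads $\sum_t\pm\beta_t\eta^t=\beta_0$. A nonzero integer polynomial with coefficients bounded by $B$ has no root in $(0,1/(B+1))$. As in the perturbation method [7], a sufficiently small short $\eta$ therefore excludes all such dependencies. Every extreme point of $X'$ then has exactly $n'=\dim H$ tight constraints.

Finally, $\pi$ maps $H$ onto $\mathbb R^2$. Choose short affine coordinates on $H$ whose origin maps to $0$. In these coordinates, $\pi$ is a linear map $C'$ on $\mathbb R^{n'}$. □

**Remark 3.** In this formulation, the preimage of $y^i$ has a single basis. That basis is optimal for a weight $w$ exactly when $w\in W(y^i)$. All other bases have weight regions with empty interior. Thus the full-dimensional regions of the basis decomposition are exactly the components in (1). The algorithm of [4] then needs no degeneracy routine, and it needs no extra linear programs when its weights are interior to the components.

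## 6. Sample problems with three objectives

Let $\Pi_N=\operatorname{conv}\{(t,t^2)\mid t=0,\dots,2^N\}$. This polygon has a well-known formulation by reflections, with $O(N)$ inequalities [6]. Indeed, $\Pi_0$ is a segment, and

$$\Pi_N=\{(a,\ b'+2^Na-4^{N-1})\mid(a',b')\in\Pi_{N-1},\ |a-2^{N-1}|\le a'\}.$$

Put $Q=2^{N+1}$. Let $\Pi^{\rm ev}$ and $\Pi^{\rm odd}$ be the convex hulls of the points $(t,-t^2)$ with $0\le t\le Q+1$, for even and odd $t$ respectively. Both are affine images of $\Pi_N$.

We describe two polytopes in variables $\zeta\in\mathbb R^3$. In both, the objectives are

$$y=(\zeta_3+M\zeta_1,\ \ \zeta_3+M\zeta_2,\ \ \zeta_3-M\zeta_1-M\zeta_2),\qquad M=10Q.$$

This map is invertible. If $|\alpha|\le2Q$ and $|\beta|\le1$, then $\alpha\zeta_1+\beta\zeta_2+\zeta_3$ is a strictly positive combination of the objectives.

*First problem.* Take the convex hull of the points $(t,(-1)^t,-t^2)$, $0\le t\le Q+1$, and call their outcomes $y^t$. It has a formulation by (2), using one copy each of $\Pi^{\rm ev}$ and $\Pi^{\rm odd}$. For $1\le t\le Q$, the inequality

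$$\zeta_3+2t\zeta_1-\tfrac12(-1)^t\zeta_2\le t^2-\tfrac12$$

has slack

$$(s-t)^2-\tfrac12\big(1-(-1)^{s-t}\big)\tag{10}$$

at the point with index $s$. This is zero for $|s-t|\le1$ and positive otherwise. Thus each triangle $y^{t-1}y^ty^{t+1}$ is a facet with a strictly positive normal.

*Second problem.* Take the polytope defined by $1\le\zeta_1\le Q$, $|\zeta_2|\le1$, $\zeta_3\ge-2Q^2$ and

$$\zeta_3+2s\zeta_1+(-1)^s\zeta_2\le s^2-1,\qquad s=1,\dots,Q.\tag{11}$$

The inequalities (11) say that $(\zeta_1,\zeta_3-\zeta_2)$ lies at or directly below a point of $\Pi^{\rm ev}$, and $(\zeta_1,\zeta_3+\zeta_2)$ at or directly below a point of $\Pi^{\rm odd}$. This gives a formulation with $O(N)$ inequalities.

For $2\le t\le Q-1$, inequality $s$ has slack (10) at the point $(t,-\tfrac12(-1)^t,-t^2-\tfrac12)$, and the bounds are not tight there. Hence (11) defines facets $\Phi_1,\dots,\Phi_Q$ of the outcome set, all with strictly positive normals. Moreover, $\Phi_{t-1},\Phi_t,\Phi_{t+1}$ meet at a vertex that lies on no other facet.

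**Theorem 4.** *For $N\ge1$, both problems have three objectives, $O(N)$ inequalities and encoding length polynomial in $N$. A problem $(X',C')$ with a compact decision set, even with real data, has at least $2^{N+1}$ inequalities in each of the following cases.*

*(a) It has the same efficient outcomes as the first problem, and every efficient extreme outcome is the image of a nondegenerate extreme point.*

*(b) It has the same efficient outcomes as the second problem, and every efficient outcome has exactly one preimage.*

**Proof.** The size bounds follow from the constructions. In both cases, the old and new problems have the same optimal outcomes for every $w\in W^0$.

(a) Let $x^t$ be a nondegenerate extreme preimage of $y^t$, and put $W_t=W^0\cap W(y^t)$. For $w\in W_t$, the program $\max\{\langle w,C'x\rangle\mid x\in X'\}$ has a unique dual optimal solution. Its $k$th multiplier is a linear function $\langle g_{k,t},w\rangle$, where $g_{k,t}=0$ if inequality $k$ is slack at $x^t$.

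If $[y^s,y^t]$ is a side of one of the triangles, then $W_s\cap W_t$ spans the plane orthogonal to $y^s-y^t$. Uniqueness of the dual solution implies that $g_{k,s}-g_{k,t}$ is a scalar multiple of $y^s-y^t$. Summing around a triangle shows that its three scalars are equal. Consecutive triangles share a side, so the scalar depends only on $k$. Thus the map $t\mapsto g_{k,t}$ is either constant or injective.

Fix $t$, and choose $s\ne t$ and a weight in the interior of $W_s$. The point $x^t$ is not optimal for this weight. By complementary slackness, some inequality $k$ has $g_{k,s}\ne0$ and $g_{k,t}=0$. Then $t$ is the only index at which this map vanishes. Different indices $t$ therefore give different inequalities, and there are at least $Q+2$ of them.

(b) The preimage of $\Phi_s$ is a convex set that $C'$ maps bijectively onto $\Phi_s$. The inverse map is therefore affine on $\Phi_s$.

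Consider the vertex where $\Phi_{t-1},\Phi_t,\Phi_{t+1}$ meet. Let $\sigma_t$ be the affine map on $\mathbb R^3$ that agrees with the inverse on the three edges at this vertex. Each of the three facets contains two of these edges, so $\sigma_t$ agrees with the inverse on all three facets. The maps $\sigma_t$ and $\sigma_{t+1}$ agree on $\Phi_t\cup\Phi_{t+1}$, which affinely spans $\mathbb R^3$. Hence all of them equal one map $\sigma$, and $C'\sigma$ is the identity.

The polyhedron $\{y\mid\sigma(y)\in X'\}$ lies in $C'X'$ and contains every $\Phi_s$. It therefore has at least $Q$ facets. It is described by as many inequalities as $X'$. □

**Remark 4.** The argument with chains of triangles goes back to Shephard [16]. Kaibel and Walter [12] also propagate information through triangles in their lower bounds. Neither example relies on a vertex of high degree or an efficient facet with many sides. The first proof uses only a strip of triangles, and the second only a chain of vertices of degree three.

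## 7. Concluding observations

1. For problems with rational data and compact decision sets, collapsing at extreme outcomes is a feature of the model. It can be removed in polynomial time for any number of objectives.

2. For a two-dimensional outcome polygon, collapsing can be removed on the whole efficient set, and degeneracy can be removed from the whole decision set. With three objectives, the efficient outcome set alone can force either difficulty in every model of polynomial size.

3. The bounds concern encoding length, and no attempt has been made to keep the polynomials small. We do not know whether bounds depending only on the number of inequalities hold. Theorem 3 asserts existence only, since its proof uses spans of exponentially many vectors.

4. Theorems 2 and 3 produce different formulations. We do not know whether one formulation of polynomial size can have both properties. In such a formulation, consecutive efficient extreme outcomes would be joined by a single pivot.

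## Appendix A

**Proof of Lemma 1.** Clear denominators and add trivial rows, so that $\Sigma(z)$ has a fixed number of rows with integer entries. Write each entry as the difference of two nonnegative binary numbers. A circuit of NOT and AND gates that computes their digits can be constructed in polynomial time.

Introduce a variable in $[0,1]$ for each gate. For a NOT gate, impose $a=1-a'$. For an AND gate, impose

$$a\le a',\qquad a\le a'',\qquad a\ge a'+a''-1.$$

For binary $z$, these constraints force the correct gate values.

Let $|r_j|\le M$ on $R$. For each digit variable $a$ and each $j$, introduce a variable $t\in[-M,M]$ with

$$|t|\le Ma,\qquad|t-r_j|\le M(1-a).$$

For binary $a$, the only solution is $t=ar_j$. The rows of $\Sigma(z)$ are linear in these products and in the digit variables. Adding these rows completes the system. □

**Proof of Lemma 3.** The vertices are short, so for a short $\varepsilon>0$ the function $t(y)=y_1+\varepsilon y_2$ takes distinct values on them. Traverse the boundary counterclockwise from the minimizer of $t$. Along the way, $t$ increases strictly to its maximum and then decreases strictly.

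Parametrize the boundary by the total variation $\tau\in[0,\tau^*)$ of $t$ from the starting point. The point with a given parameter is found by minimizing or maximizing $y_2$ over $Y$ with $t(y)$ fixed. The same programs determine the parameter of a given vertex, which is short.

(a) Given a short parameter $\tau$, choose a short $\varepsilon'>0$ so small that no vertex parameter lies in $(\tau,\tau+\varepsilon')$. Here parameters are read modulo $\tau^*$. The boundary points at $\tau$ and $\tau+\varepsilon'$ determine the line of an edge, and linear programming finds its endpoints. This computes the first vertex after $\tau$. The last vertex before $\tau$ is found in the same way.

(b) Let $\ell(i)$ consist of enough initial binary digits of $\tau(y^i)/\tau^*$ to distinguish all vertices. Polynomially many digits suffice. The vertices with prefix $\sigma$ are consecutive. By the argument for (a), we can decide whether there are any, and find the first and the last.

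If there are at least two, use the closed half-plane to the right of the line directed from the first to the last. If there is one, use equations fixing it. If there is none, use an infeasible system.

(c) We use one round of the coloring method of Cole and Vishkin [8]. For $d=1,2$, record the first position at which $\ell(i)$ and $\ell(i+d)$ differ, together with the digit of $\ell(i)$ there. Let $c(i)$ consist of these two records. There are at most $(2N')^2$ colors. If $c(i)=c(i+d)$, then $\ell(i)$ and $\ell(i+d)$ have the same digit at a position where they differ, which is impossible. □
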